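\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\lo}{\underline}
\newcommand{\hi}{\overline}

\title{Reserve Prices and Faster than Root-$L$ Estimation\\ of First-Price Auction Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study symmetric first-price auctions with bounded private values and a binding reserve price that varies continuously and exogenously. The upper edge of the bids, as a function of the reserve price, determines the bidding strategy of every value in the range of that price. With $L$ auctions, independent values, no covariates and a positive value density with $R\ge2$ derivatives, the minimax uniform rate for the density on this range is $(\log L/L)^{R/(R+3)}$. This is faster than the parametric rate when $R>3$. With $d$ covariates and a conditional distribution with $R+1$ derivatives, values in this range can be recovered uniformly with error $o(L^{-1/2})$ if and only if $R>d+1$. When the error is this small, GMM on the pseudo values behaves as if values in the range were observed, also for quantile restrictions and affiliated values. If covariates shift values through a linear index, the rate for the density does not depend on $d$, and the optimal rate for the coefficients is $L^{-(2R+5)/(2R+6)}$. An asymptotically normal estimator attains it up to an arbitrarily slowly growing factor. In the index model with independent values and $R>3$, a constant reserve price and one continuous covariate are enough for root-$L$ estimation of the density on an interval.
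\end{abstract}

\section{Introduction}

Structural analysis of first-price auctions seeks the distribution of private values behind the observed bids. Its precision is limited by the fact that a bidder's markup depends on the whole distribution of rival bids, which must itself be estimated.

There are two approaches. Direct methods specify a parametric family and solve for the equilibrium. The support of the bids then moves with the parameter, and some parameters can be estimated at rate $1/L$ from $L$ auctions; see Donald and Paarsch (2002), Hirano and Porter (2003) and Chernozhukov and Hong (2004). Indirect methods, which begin with Guerre, Perrigne and Vuong (2000, hereafter GPV), invert the first-order condition and need no parametric family. They are much slower. For a value density with $R$ derivatives, $d$ covariates and a nonbinding reserve price, GPV show that the best uniform rate is $(\log L/L)^{R/(2R+d+3)}$.

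Aryal, Gabrielli and Vuong (2014, hereafter AGV) look for the parametric rate within the indirect approach. They impose conditional moment restrictions on values and apply GMM to pseudo values. Their moments must be smooth, which excludes quantile restrictions, and the first step adds a term to their asymptotic variance. They expect a binding reserve price to change that variance and leave the rate alone. They also observe that the model is non-regular, and leave its semiparametric efficiency as an open problem.

We show that a binding reserve price changes what can be achieved. Let $K(r)$ be the largest equilibrium bid when the reserve price is $r$. If $r$ varies without changing the distribution of values, then a bidder with value $v\ge r$ bids
\[
s(v;r)=v-\frac{K(v)-K(r)}{K'(v)},
\]
and with $I$ independent bidders $K'=F^{I-1}$. Both identities follow at once from the usual equilibrium formula. Their statistical content is that neither involves the bid density. The curve $K$ is the edge of a cloud of points, and edges can be estimated far more precisely than densities. Thus the non-regularity that benefits direct methods is available without a parametric family.

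We obtain four results. All assume symmetric private values whose density is positive on a bounded support, and $R\ge2$. Statements about values and their distribution concern the range covered by the reserve price, net of the index when there is one.

First, we find the minimax uniform rates for the inverse bidding strategy and, under independence, for $F$ and its density $f$ (Propositions \ref{p:upper} and \ref{p:lower}). Without covariates they compare with the known rates as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
Data & Distribution $F$ & Density $f$\\
\hline
Bids, nonbinding reserve (GPV) & $(\log L/L)^{(R+1)/(2R+3)}$ & $(\log L/L)^{R/(2R+3)}$\\
The values themselves & $L^{-1/2}$ & $(\log L/L)^{R/(2R+1)}$\\
Bids, varying reserve (this paper) & $(\log L/L)^{(R+1)/(R+3)}$ & $(\log L/L)^{R/(R+3)}$\\
\hline
\end{tabular}
\end{center}
Bids reveal $F$ faster than a sample of values would. They reveal $f$ faster than a sample of values when $R>2$, and faster than root-$L$ when $R>3$. This is possible because bidders know $F$ and their bids reflect that knowledge. The estimator uses only winning bids.

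Second, in the smoothness class of AGV, pseudo values can be made uniformly accurate to $o(L^{-1/2})$ if and only if $R>d+1$ (Corollary \ref{c:threshold}). This is the inequality that AGV assume. With such accuracy the first step has no effect on the limit distribution of GMM, even if the moments are discontinuous or values are affiliated (Proposition \ref{p:gmm}).

Third, we settle the efficiency problem at the level of rates when values equal a linear index plus an independent error, as in Haile, Hong and Shum (2003) and Rezende (2008), and the reserve price varies given the covariates. The optimal rate for the coefficients is $L^{-(2R+5)/(2R+6)}$, strictly between the regular rate $L^{-1/2}$ and the non-regular parametric rate $1/L$. We give an asymptotically normal estimator that comes within any diverging factor of it. The density is estimated as fast as without covariates (Propositions \ref{p:index} and \ref{p:indexlower}).

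Fourth, in the index model the reserve price need not vary at all. With independent values, $R>3$ and a continuous covariate that shifts values, the nonparametric density is root-$L$ estimable (Proposition \ref{p:fixed}).

Apart from the parametric papers above, the closest work on auctions is Guerre and Luo (2026). They use the upper edges of bids for different numbers of bidders to identify unobserved competition. Enache and Florens (2020) obtain root-$L$ nonparametric estimates in third-price auctions, by a different mechanism. It is well known that participation rates at different reserve prices identify $F$, but that route is a regression and has the usual regression rate. Our statistical tools come from frontier estimation. The local polynomial envelope is of the type studied by Korostelev and Tsybakov (1993), Hall, Park and Stern (1998) and Jirak, Meister and Rei\ss{} (2014), and our pilot estimator follows the entropy method of Mammen and Tsybakov (1995). The exponent for the index coefficients is the one that Gayraud (1997) and Rei\ss{} and Selk (2017) find for the area under a frontier and other linear functionals. We borrow from the latter the idea of using the points in a thin band at the edge, and combine it with the centering of Robinson (1988).

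Section \ref{s:model} presents the model and the estimator, and Section \ref{s:asy} the asymptotic results. Section \ref{s:ext} gives extensions and Section \ref{s:conc} concludes. Proofs are in the Appendix.

\section{The Model}\label{s:model}

\subsection{The Symmetric Private Value Model}

Auction $\ell=1,\dots,L$ has $I\ge2$ risk-neutral potential bidders with values $V_{1\ell},\dots,V_{I\ell}$, an announced reserve price $r_\ell$ and covariates $X_\ell\in\mathbb R^d$. Write $Z=(r,X)$. The case $d=0$ is allowed. Throughout, $C_0$ is a fixed constant that defines the class of models.

\medskip\noindent{\bf Assumption A1:} {\em Auctions are independent and identically distributed. The vector $Z$ takes values in $\cZ=[\lo r,\hi r]\times[0,1]^d$, where $\lo r<\hi r$, and has a density of at least $1/C_0$ there. The law of the values given $Z$ depends only on $X$.}

\medskip\noindent{\bf Assumption A2:} {\em Given $X=x$, values are exchangeable and affiliated, with support $[\lo v(x),\hi v(x)]^I$. On this support their density lies in $[1/C_0,C_0]$ and is $C_0$-Lipschitz. Moreover $-C_0\le\lo v(x)\le\lo r-1/C_0$ and $\hi r\le\hi v(x)\le C_0$.}

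\medskip
Independent values are a special case. Let $\lambda(v|x)$ be the ratio of the density to the distribution function of the highest rival value, evaluated at $v$, given own value $v$ and $X=x$. Put
\[
A(v|x)=\exp\Big(-\int_v^{\hi v(x)}\lambda(u|x)\,du\Big).
\]
Under independence $A=F^{I-1}$. In the symmetric equilibrium of Milgrom and Weber (1982), a bidder participates if and only if $v\ge r$, and bids
\begin{equation}\label{e:s}
s(v;z)=v-\frac1{A(v|x)}\int_r^vA(u|x)\,du .
\end{equation}
This strategy solves $s'=\lambda\,(v-s)$ with $s(r;z)=r$. The largest bid, which we call the frontier, satisfies
\begin{equation}\label{e:K}
K(r,x)=\hi v(x)-\int_r^{\hi v(x)}A(u|x)\,du,\qquad \partial_rK(r,x)=A(r|x).
\end{equation}
So the slope of the frontier gives the strategy. Geometrically, the value of a bidder who bids $b$ is the point $v\ge b$ at which a line through $(b,K(r,x))$ is tangent to the convex curve $K(\cdot,x)$. For two independent uniform bidders, for example, $K(r)=(1+r^2)/2$ and $s=(v^2+r^2)/(2v)$.

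\medskip\noindent{\bf Assumption A3:} {\em For integers $R\ge2$ and $R_x\ge1$, the derivatives $\partial_r^jK$, $j\le R+2$, and $\partial_{x_i}^{R_x}K$, $i\le d$, are continuous and bounded by $C_0$ on $\cZ$.}

\medskip
Under independence, the condition in $r$ says that $f$ has $R$ derivatives. If $F(v|x)$ and $\hi v(x)$ have $R+1$ continuous bounded derivatives in all their arguments, as in GPV and AGV, then \eqref{e:K} shows that A3 holds with $R_x=R+1$ and a suitable constant.

The frontier is seen only on $[\lo r,\hi r]$. Our targets are therefore the censored value and the censored inverse strategy,
\[
V^*=\min\{\max\{V,r\},\hi r\},\qquad \xi^*(b;z)=\inf\{v\in[r,\hi r]:s(v;z)\ge b\},
\]
where the infimum of the empty set is $\hi r$. A participant who bids $B$ has $V^*=\xi^*(B;Z)$, and a non-participant has $V^*=r$. If $\hi r=\hi v(x)$, no participant is censored.

\subsection{The Two Step Estimator}

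Let $W_\ell$ be the winning bid, with $W_\ell=r_\ell$ if nobody bids. Partition $\cZ$ into congruent boxes, with side $h$ in the direction of $r$ and side $k$ in each direction of $x$, where
\begin{equation}\label{e:h}
h\asymp\Big(\frac{\log L}{L}\Big)^{1/(R+3+d(R+2)/R_x)},\qquad k\asymp h^{(R+2)/R_x}.
\end{equation}
On each box, let $\hat K$ solve the linear program
\begin{equation}\label{e:LP}
\min_p\int_{\rm box}p(z)\,dz\quad\text{subject to}\quad p(Z_\ell)\ge W_\ell\ \text{ for all $Z_\ell$ in the box},
\end{equation}
over polynomials of degree at most $R+1$ in $r$ and at most $R_x-1$ in each $x_i$. Derivatives of $\hat K$ are taken within boxes. Set $\hat A=\partial_r\hat K$, and define $\hat s$ and $\hat\xi$ by putting $\hat A$ in place of $A$ in the definitions of $s$ and $\xi^*$. The pseudo value is $\hat V_{p\ell}=\hat\xi(B_{p\ell};Z_\ell)$ for a participant and $\hat V_{p\ell}=r_\ell$ otherwise. No bid is trimmed. Under independence we also set
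\[
\hat F=\hat A^{1/(I-1)},\qquad \hat f=\partial_r\hat F .
\]
An estimator may be defined arbitrarily when its formula fails, which happens with vanishing probability.

The second step is that of AGV. Given a moment function with $\E[m(V^*,Z;\theta_0)]=0$ and a positive definite matrix $\Omega$, let $\hat\theta$ minimize $(\hat S_L(\theta)'\Omega\hat S_L(\theta))^{1/2}$ over $\Theta$ up to $o_P(L^{-1/2})$, where
\[
\hat S_L(\theta)=\frac1{LI}\sum_{\ell=1}^L\sum_{p=1}^Im(\hat V_{p\ell},Z_\ell;\theta).
\]
Write $S_L$ for the infeasible version that uses $V^*_{p\ell}$.

\section{Asymptotic Properties}\label{s:asy}

\subsection{Uniform Rates}

Below, $\|\cdot\|_\infty$ is the supremum over $\cZ$, and for inverse strategies also over $b\ge r$.

\begin{proposition}\label{p:upper}
Under A1--A3 there is a constant $C$, the same for all models in the class, such that for large $L$, with probability at least $1-C/L$,
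\[
\|\hat\xi-\xi^*\|_\infty\le Ch^{R+1},\qquad\text{and hence}\qquad\max_{p,\ell}|\hat V_{p\ell}-V^*_{p\ell}|\le Ch^{R+1}.
\]
If values are independent, then on the same event $\|\hat F-F\|_\infty\le Ch^{R+1}$ and $\|\hat f-f\|_\infty\le Ch^R$.
\end{proposition}

The bound includes bids near the reserve price, where the strategy is flat and the bid density is unbounded. The next result shows that the losing bids cannot improve the rates.

\begin{proposition}\label{p:lower}
Let $\mathcal P$ be the class of independent value models satisfying A1--A3, with $C_0$ sufficiently large. There is $c>0$ such that
\[
\liminf_{L\to\infty}\ \inf_{\check f}\ \sup_{P\in\mathcal P}P\big(\|\check f-f\|_\infty\ge ch^R\big)\ge\tfrac12,
\]
where the infimum is over all estimators based on the $Z_\ell$ and all bids and participation decisions. The same holds for $F$ and for $\xi^*$, with $h^{R+1}$ in place of $h^R$.
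\end{proposition}

\begin{corollary}\label{c:threshold}
Let $R\ge2$ be an integer and $C_0$ sufficiently large. Consider the independent value models satisfying A1--A2 in which $F(v|x)$ and $\hi v(x)$ have continuous derivatives up to order $R+1$ bounded by $C_0$. Uniformly over this class, $\xi^*$ can be estimated in the norm $\|\cdot\|_\infty$ with error $o_P(L^{-1/2})$ if and only if $R>d+1$. The same holds for $F$.
\end{corollary}

\subsection{Asymptotic Normality}

\noindent{\bf Assumption A4:} {\em
\begin{itemize}
\item[(i)] $\Theta$ is a compact subset of a Euclidean space, and $m$ is a finite sum of terms of two kinds. Terms of the first kind are Lipschitz in $v$, uniformly in $(z,\theta)$. Terms of the second kind have the form $m_0(z;\theta)\one\{v\le q(z;\theta)\}$, where $m_0$ is bounded, $q$ is Lipschitz in $\theta$ uniformly in $z$, and $m_0=0$ whenever $q>\hi r-1/C_0$.
\item[(ii)] The infeasible problem is regular. That is, $\theta_0$ is an interior and well-separated zero of $S=\E S_L$; $S$ has a derivative $G$ of full column rank at $\theta_0$; $\sup_\Theta|S_L-S|=o_P(1)$; $\sqrt L(S_L-S)$ is stochastically equicontinuous at $\theta_0$; and $\sqrt LS_L(\theta_0)\to_dN(0,\Sigma)$.
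\end{itemize}}

\begin{proposition}\label{p:gmm}
Suppose A1--A4 hold and $h^{R+1}=o(L^{-1/2})$, which is the case if $R_x=R+1$ and $R>d+1$. Then $\sup_\Theta|\hat S_L-S_L|=o_P(L^{-1/2})$, and
\[
\sqrt L(\hat\theta-\theta_0)\to_dN\big(0,\ (G'\Omega G)^{-1}G'\Omega\Sigma\Omega G\,(G'\Omega G)^{-1}\big).
\]
This is the limit distribution of the infeasible estimator.
\end{proposition}

Standard errors can therefore ignore the first step. Part (i) of A4 covers the quantile restriction $P(V\le q(X;\theta_0)|X)=\alpha$. As in the censored quantile regression of Powell (1986), take $m$ to be a bounded instrument times
\[
\one\{r<q(x;\theta)\le\hi r-1/C_0\}\,\big(\alpha-\one\{v\le q(x;\theta)\}\big).
\]
Such restrictions are natural here, because the mean of $V$ is not identified when the reserve price always binds.

\subsection{Many Covariates}\label{s:index}

The rates above deteriorate as $d$ grows. The usual remedy is a linear index. In this subsection $d\ge1$, and the following assumption replaces A1--A3.

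\medskip\noindent{\bf Assumption A5:} {\em
\begin{itemize}
\item[(i)] Auctions are independent and identically distributed, and $V_p=X'\theta_0+U_p$ with $(U_1,\dots,U_I)$ independent of $Z$. Also $|Z|\le C_0$, $|\theta_0|\le C_0$, and the eigenvalues of $\Var(X)$ are at least $1/C_0$.
\item[(ii)] The net reserve price $T=r-X'\theta_0$ takes values in an interval $[\lo t,\hi t]$. The law of $(U_1,\dots,U_I)$ satisfies A2 and A3 without covariates and with $[\lo t,\hi t]$ in place of $[\lo r,\hi r]$. Its upper endpoint $\hi u$ is at least $\hi t+1/C_0$.
\item[(iii)] On a known interval $\cT\subset[\lo t,\hi t]$, $T$ has a conditional density given $X$ that lies in $[1/C_0,C_0]$ and is $C_0$-Lipschitz.
\end{itemize}}

Now $K$, $A$, $F$ and $f$ refer to the errors $U_p$. Fix a compact interval $\cT_0$ of positive length in the interior of $\cT$, and write $\beta=R+2$. By \eqref{e:s}, the law of $Y=W-r$ given $Z$ depends only on $T$, and its upper endpoint is $J(T)=K(T)-T$. We split the sample into three parts of size $n=\lfloor L/3\rfloor$.

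The first part gives a pilot estimate. Let $\cJ$ be the set of functions on $[-C_0-C_0^2,\,C_0+C_0^2]$ whose slope is at most $-1/C_1$ and whose derivatives of orders $0,\dots,\beta-1$ are bounded by $C_1$ and $C_1$-Lipschitz. Here $C_1$ is a sufficiently large constant. Let $(\tilde\theta,\tilde J)$ minimize $\sum_\ell j(r_\ell-X_\ell'\theta)$ over $|\theta|\le C_0$ and $j\in\cJ$, subject to $j(r_\ell-X_\ell'\theta)\ge Y_\ell$ for all $\ell$. Put $\tilde T=r-X'\tilde\theta$.

The second part serves two purposes. We apply \eqref{e:LP} with $d=0$ to the points $(\tilde T_\ell,Y_\ell)$ on $\cT_0$, call the result $\hat J$, and obtain $\hat F$ and $\hat f$ from $\hat A=1+\hat J'$. We also divide $\cT_0$ into equal bins of length of order $L^{-1/3}$, and let $\tilde\mu(t)$ be the average of the $X_\ell$ whose $\tilde T_\ell$ lies in the bin of $t$.

The third part gives the final estimate of $\theta_0$. For a band width $\tau>0$, set
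\begin{gather}
\tilde D=-\tilde J'(\tilde T)\big(X-\tilde\mu(\tilde T)\big)\one\{\tilde T\in\cT_0\},\notag\\
\hat\theta=\tilde\theta+\arg\min_\delta\sum_\ell\big(Y_\ell-\tilde J(\tilde T_\ell)+\tau-\tilde D_\ell'\delta\big)_+ ,\label{e:band}\\
\hat\Gamma=\frac1{n\tau}\sum_\ell\tilde D_\ell\tilde D_\ell'\,\one\{Y_\ell>\tilde J(\tilde T_\ell)-\tau\}.\notag
\end{gather}
The reasoning behind \eqref{e:band} is that $X$ is independent of $Y$ given $T$. At the true coefficient, the auctions in a thin band below the frontier have the same covariates on average as other auctions with the same $T$. This remains true if the band is drawn in slightly the wrong place, so the error in $\tilde J$ causes no first-order bias.

\begin{proposition}\label{p:index}
The following statements hold along any sequence of models satisfying A5.
\begin{itemize}
\item[(i)] If the $U_p$ are independent, then with probability tending to one,
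\[
\sup_{\cT_0}|\hat F-F|\le C\Big(\frac{\log L}L\Big)^{(R+1)/(R+3)},\qquad
\sup_{\cT_0}|\hat f-f|\le C\Big(\frac{\log L}L\Big)^{R/(R+3)}.
\]
\item[(ii)] If $\tau L^{(R+2)/(R+3)}\to\infty$ and $\tau\le L^{-1/2}$, then
\[
\sqrt{n/\tau}\ \Gamma^{1/2}(\hat\theta-\theta_0)\to_dN(0,\mathrm{Id}),\qquad\hat\Gamma-\Gamma\to_P0 .
\]
Here $\Gamma=\E[\gamma(T)J'(T)^2\Var(X|T)\one\{T\in\cT_0\}]$, and $\gamma(t)$ is the density of $Y$ at its upper endpoint given $T=t$. The eigenvalues of $\Gamma$ are bounded away from zero and infinity.
\end{itemize}
\end{proposition}

Taking $\tau=\omega_L^2L^{-(R+2)/(R+3)}$, with $\omega_L\to\infty$ as slowly as we like, gives an error of order $\omega_LL^{-(2R+5)/(2R+6)}$. No estimator has an error of smaller order than $L^{-(2R+5)/(2R+6)}$.

\begin{proposition}\label{p:indexlower}
Let $\mathcal P$ be the class of models satisfying A5 with independent $U_p$, with $C_0$ sufficiently large. There is $c>0$ such that
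\[
\liminf_{L\to\infty}\ \inf_{\check\theta}\ \sup_{P\in\mathcal P}P\big(|\check\theta-\theta_0|\ge cL^{-(2R+5)/(2R+6)}\big)\ge\tfrac14,
\]
where the infimum is over all estimators based on the $Z_\ell$ and all bids and participation decisions. The rates in Proposition \ref{p:index}(i) are also minimax over $\mathcal P$.
\end{proposition}

\section{Extensions}\label{s:ext}

\subsection{Constant Reserve Price}

In the index model, a covariate can do the work of the reserve price. Let the reserve price be the same in all auctions, and normalize it to zero. Write $X=(X_1,X_{-1})$ and $\theta_0=\theta_{01}(1,\vartheta_0)$. Then
\[
T=\theta_{01}T^\circ,\qquad T^\circ=-X_1-X_{-1}'\vartheta_0 .
\]
Use the first two subsamples as in Section \ref{s:index}, with regressors $(-X_1,X_{-1})$ in place of $(r,X)$. This gives $\tilde\vartheta$, $\tilde T^\circ$ and an estimate $\hat J^\circ$ of $J^\circ(t)=J(\theta_{01}t)$. The scale $\theta_{01}$ is recovered from participation. Let $N_\ell$ indicate that at least one of bidders $1,\dots,I-1$ bids. On the third subsample, set
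\[
\hat\theta_1=-\frac{\sum_\ell(\hat J^\circ)'(\tilde T^\circ_\ell)\one\{\tilde T^\circ_\ell\in\cT_0\}}{\sum_\ell N_\ell\one\{\tilde T^\circ_\ell\in\cT_0\}},\qquad
\hat F(t)=\Big(1+\frac{(\hat J^\circ)'(t/\hat\theta_1)}{\hat\theta_1}\Big)^{1/(I-1)},\qquad\hat f=\hat F'.
\]

\begin{proposition}\label{p:fixed}
Suppose that $r\equiv0$, the $U_p$ are independent, A5(i)--(ii) hold and $\theta_{01}\ge1/C_0$. Suppose also that the conditional density of $T^\circ$ given $X_{-1}$ satisfies the bounds of A5(iii) on a known interval $\cT$. Then $\hat\theta_1(1,\tilde\vartheta)-\theta_0=O_P(L^{-1/2})$. On each compact subset of the interior of $\theta_{01}\cT_0$,
\[
\sup|\hat f-f|=O_P\big(L^{-1/2}+(\log L/L)^{R/(R+3)}\big).
\]
In particular, the density is root-$L$ estimable there when $R>3$, for every $d$.
\end{proposition}

\subsection{Risk Aversion}

Suppose a winner's utility is $(v-b)^\rho$, with $\rho\in[1/C_0,1]$ unknown. Let $s$ be given by \eqref{e:s} with $\lambda/\rho$ in place of $\lambda$. If type $v$ bids $s(u)<v$, the derivative of her log payoff in $u$ is
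\[
\lambda_v(u)-\lambda(u)\frac{u-s(u)}{v-s(u)},
\]
where $\lambda_v(u)$ is the reversed hazard rate of the highest rival value at $u$ given own value $v$. By affiliation, this is nonnegative for $u<v$ and nonpositive for $u>v$, so $s$ is an equilibrium. Formula \eqref{e:K} and the bounds \eqref{a:basic}--\eqref{a:edge} below continue to hold. Hence, if the new frontier satisfies A3, the bound on pseudo values in Proposition \ref{p:upper} and all of Proposition \ref{p:gmm} hold for the same estimator. Computing $\hat\xi$ requires no knowledge of $\rho$, of $I$, or of the dependence among values.

\subsection{Optimal Reserve Price}

AGV judge estimators by the revenue they deliver. Assume A1--A3 with $d=0$ and independent values. Expected revenue has derivative $IF^{I-1}\Xi$, where $\Xi(v)=1-F(v)-vf(v)$. Suppose that $\Xi'\le-c<0$ on $[\lo r,\hi r]$ and that the optimal reserve price $r^*$ is a zero of $\Xi$ in this interval. Let $\hat r$ minimize $|1-\hat F(v)-v\hat f(v)|$ there, up to $1/L$. Proposition \ref{p:upper} gives $c|\hat r-r^*|\le|\Xi(\hat r)|=O_P(h^R)$. The revenue lost by using $\hat r$ is thus $O_P((\log L/L)^{2R/(R+3)})$, which is $o_P(1/L)$ when $R>3$.

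\section{Conclusions}\label{s:conc}

When the reserve price moves relative to the distribution of values, the upper edge of the bids traces out the equilibrium. This replaces the estimation of a bid density by the estimation of a frontier. With enough smoothness, it yields nonparametric rates above root-$L$ and removes the first step from the distribution of GMM estimators. In the index model it yields an optimal semiparametric rate between the regular and the non-regular parametric ones.

Like the superconsistent parametric estimators, ours rely on the edge being sharp. Upward errors in bids or continuous unobserved heterogeneity would blur it, and our results do not cover those cases or asymmetric bidders. We have determined rates, and have not addressed optimal constants, data-driven tuning or finite-sample performance.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
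\section*{Appendix: Proofs of Asymptotic Properties}

The letters $c$ and $C$ denote positive constants that depend only on the constants and intervals in the assumptions. We take $L$ large, write $\beta=R+2$, and suppress $x$ when it is fixed.

We begin with two consequences of A2. The joint density of own value $v$ and highest rival value $y$ is bounded above and below by multiples of $(y-\lo v)^{I-2}$, and is Lipschitz. Hence $\lambda$ is Lipschitz on $[\lo r,\hi v]$, and on that interval
\begin{equation}\label{a:basic}
c\le\lambda\le C,\qquad c\le A\le1,\qquad c\le A'\le C.
\end{equation}
Let $e=K(Z)-W\ge0$. Since $s'\le C$, a bidder with value at least $\hi v-y/C$ bids at least $K-y$, provided $\hi v-y/C\ge r$. If that proviso fails, then $K-y\le r\le W$. The marginal density of a value is bounded below, so
\begin{equation}\label{a:edge}
P(e<y\,|\,Z)\ge\min\{1,cy\},\qquad y\ge0 .
\end{equation}

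For a positive function $A$ on an interval $[r,u]$, define $s_A$ by \eqref{e:s}, and put $\xi_A(b)=\inf\{v\in[r,u]:s_A(v)\ge b\}$, with $\inf\emptyset=u$.

\begin{lemma}\label{l:inv}
Let $u-r\le C$, and let $A$ be continuously differentiable with $c\le A\le C$ and $A'\ge c$ on $[r,u]$. If $\hat A$ is measurable and $|\hat A-A|\le\eta\le c/2$, then $\sup_b|\xi_{\hat A}(b)-\xi_A(b)|\le C'\eta$, where $C'$ depends only on $c$ and $C$.
\end{lemma}

\begin{proof}
Assume $\eta>0$. We have $|s_{\hat A}(v)-s_A(v)|\le c_1\eta(v-r)$. Also $s_A'(v)=A'(v)A(v)^{-2}\int_r^vA\ge2c_2(v-r)$, so
\[
s_A(v')-s_A(v)\ge c_2(v'-v)(v'-r),\qquad r\le v\le v'\le u .
\]
Let $\xi=\xi_A(b)$ and $\Delta=2c_1\eta/c_2$. If $r\le v\le\xi-\Delta$, then $s_A(\xi)\le b$, and
\[
s_{\hat A}(v)\le b-c_2\Delta(\xi-r)+c_1\eta(\xi-r)<b .
\]
So $\xi_{\hat A}(b)\ge\xi-\Delta$. If $v'=\xi+\Delta\le u$, then $s_A(\xi)\ge b$, and $s_{\hat A}(v')\ge b+(c_2\Delta-c_1\eta)(v'-r)\ge b$. So $\xi_{\hat A}(b)\le\xi+\Delta$. This bound is trivial if $\xi+\Delta>u$.
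\end{proof}

\begin{lemma}\label{l:LP}
There is an integer $N$, depending only on $R$, $R_x$ and $d$, with the following property. Divide each box into $N^{d+1}$ congruent sub-boxes, and let $K$ satisfy A3. Suppose that $W_\ell\le K(Z_\ell)+Mh^\beta$ for all $\ell$, and that each sub-box contains a $Z_\ell$ with $W_\ell\ge K(Z_\ell)-Mh^\beta$. Then \eqref{e:LP} has a solution, and every solution satisfies
\[
\|\partial_r^j(\hat K-K)\|_\infty\le C(1+M)h^{\beta-j},\qquad j=0,1,2 .
\]
\end{lemma}

\begin{proof}
Fix a box and let $\epsilon=(1+M)h^\beta$. Lagrange interpolation, applied one coordinate at a time, approximates $K$ within $C(h^\beta+k^{R_x})$ by an admissible polynomial. Adding a constant gives a feasible $p_0$ with $|p_0-K|\le C\epsilon$.

Let $p$ be feasible with $\int p\le\int p_0$. Put $q=p-p_0$ and rescale the box to the unit cube. Then $\int q\le0$, and $q\ge-C\epsilon$ at some point of every sub-box. All norms on the space of admissible polynomials are equivalent. So, with constants $c_1,c_2$ depending only on that space,
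\[
\|q\|_\infty\le c_1\int|q|\le2c_1\int q_-\le2c_1\big(C\epsilon+c_2\|q\|_\infty/N\big).
\]
For $N\ge4c_1c_2$ this gives $\|q\|_\infty\le C\epsilon$. The set of such $p$ is therefore compact, a solution exists, and $|\hat K-K|\le C\epsilon$.

For fixed $x$, subtract from $\hat K(\cdot,x)$ a Taylor polynomial of $K(\cdot,x)$ of degree $\beta-1$. The difference is a polynomial bounded by $C\epsilon$ on an interval of length $h$. Its $j$th derivative is thus at most $C\epsilon h^{-j}$, and the claim follows.
\end{proof}

\subsection*{Proof of Proposition \ref{p:upper}}

We always have $W_\ell\le K(Z_\ell)$. By A1, \eqref{a:edge} and \eqref{e:h}, a given sub-box contains no point with $e_\ell\le Mh^\beta$ with probability at most
\[
\exp(-cMLh^{\beta+1}k^d)\le\exp(-c'M\log L).
\]
There are at most $CL$ sub-boxes. For a large fixed $M$, Lemma \ref{l:LP} therefore applies with probability at least $1-C/L$. It gives $\|\hat A-A\|_\infty\le Ch^{R+1}$ and $\|\partial_r(\hat A-A)\|_\infty\le Ch^R$. Lemma \ref{l:inv} on $[r,\hi r]$ gives the bound for $\hat\xi$. The bounds for $\hat F$ and $\hat f$ follow from $F=A^{1/(I-1)}$ and \eqref{a:basic}. \qed

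\subsection*{Proof of Proposition \ref{p:lower} and Corollary \ref{c:threshold}}

By an affine change of units, take $[\lo r,\hi r]=[1/3,2/3]$. We perturb the uniform distribution on $[0,1]$. Let $A_0(v)=v^{I-1}$ for $v\ge0$, let $K_0$ be the uniform frontier, and let $s_0=s_{A_0}$ and $\xi_0=\xi_{A_0}$ on $[r,2]$.

\medskip\noindent{\bf Step 1: only the frontier matters.}
A bidder's action is either a bid or the symbol $\emptyset$ for staying out. For $r\in[1/4,3/4]$, let $\nu_r$ be the image of Lebesgue measure on $[0,2]$ under the map that sends $v<r$ to $\emptyset$ and $v\ge r$ to $s_0(v)$. For $\varphi$ near $K_0(r)$, let $Q_{r,\varphi}$ be the restriction of $\nu_r$ to $\{\emptyset\}\cup[r,\varphi]$, divided by its mass $\xi_0(\varphi)$. Thus $Q_{r,K_0(r)}$ is the law of an action in the uniform model. The function $\log\xi_0$ is Lipschitz near $K_0(r)$, uniformly in $r$, and vanishes at $K_0(r)$.

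\begin{lemma}\label{l:comp}
Let $A$ be continuously differentiable on $[1/4,2]$, with $|A-A_0|\le\eta$ and $|A'-A_0'|\le\eta/h$, where $h$ and $\eta/h$ are sufficiently small. Consider independent values with $F=\min\{A,1\}^{1/(I-1)}$ on $[1/4,2]$, a reserve price $r\in[1/4,3/4]$, and the frontier $K=K(r)$. The law $P$ of one bidder's action satisfies $\chi^2(P,Q_{r,K})\le C\eta^2/h$.
\end{lemma}

\begin{proof}
The upper endpoint of values is $1+O(\eta)$. For $b\in(r,K]$, write $\xi=\xi_A(b)$, $\xi_0=\xi_0(b)$ and $y=\xi_0-r$. Lemma \ref{l:inv} gives $|\xi-\xi_0|\le C\eta$, so $\xi_0<2$.

If $y\le h$ we can say more. Multiplying $A$ by $A_0(r)/A(r)$ leaves $s_A$ unchanged and makes $|A-A_0|\le Cy\eta/h$ on $[r,r+2y]$. Lemma \ref{l:inv} on that interval gives $|\min\{\xi,r+2y\}-\xi_0|\le Cy\eta/h<y$. Hence in all cases
\[
|\xi-\xi_0|\le C\eta\min\{1,y/h\}.
\]
By the first-order condition, the densities of $P$ and $\nu_r$ at $b$ are
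\[
\frac{F(\xi)}{(I-1)(\xi-b)}\qquad\text{and}\qquad\frac{\xi_0}{(I-1)(\xi_0-b)} .
\]
Also $\xi_0-b\ge cy$ by \eqref{e:s}. The ratio of the two densities is therefore $1+O(\eta/(y+h))$. The ratio of the masses at $\emptyset$ is $1+O(\eta)$, and so is the normalizing constant $\xi_0(K)$. Under $\nu_r$, the variable $y$ is distributed by Lebesgue measure. Thus
\[
\chi^2(P,Q_{r,K})\le C\eta^2+C\eta^2\int_0^2(y+h)^{-2}\,dy\le C\eta^2/h.\qedhere
\]
\end{proof}

\noindent{\bf Step 2: the alternatives.}
Fix a smooth $w\ge0$ supported on $[-1,1]$ with $\sum_{j\in\mathbb Z}w(t-j)\equiv1$. Let $Z$ be uniform on $\cZ$. Choose $M\asymp1/h$ points $v_j\in[1/2,3/5]$ at least $3h$ apart. For a small constant $a\in(0,1)$, put
\[
K_j(v,x)=K_0(v)-ah^\beta w\Big(\frac{v-v_j}h\Big)\prod_{i\le d}w\Big(\frac{x_i-1/2}k\Big),\qquad F_j=(\partial_vK_j)^{1/(I-1)} .
\]
Each $F_j$ is a distribution function on $[0,1]$ with density $1+O(h^R)$ and frontier $K_j$. These models satisfy A1--A3 when $C_0$ is large.

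Let $x$ be the center of the cube. On $[v_j-h,v_j+h]$, model $j$ differs from every other model, including the uniform one, by at least $cah^{R+1}$ in $F$ and at least $cah^R$ in $f$, in supremum norm. For the inverse strategy, take $r=1/3$ and $v=v_j+th$ with $w'(t)\ne0$. From $s=v-(K(v)-K(r))/K'(v)$ we get $|s_j(v)-s_0(v)|\ge cah^{R+1}$, while $s_{j'}(v)=s_0(v)$ for $j'\ne j$. Strategies have bounded slope, so the inverse strategies differ by at least $cah^{R+1}$ at $b=s_j(v)$.

\medskip\noindent{\bf Step 3: the information bound.}
Since $K_j\le K_0$, the law of the data under model $j$ is absolutely continuous with respect to the uniform model. Apply Lemma \ref{l:comp} with $\eta=Cah^{R+1}$. Given $Z=z$, the Kullback--Leibler divergence for one action is at most
\[
Ca^2h^{2R+1}-\log\xi_0(K_j(z))\le Ca^2h^{2R+1}+C\big(K_0(r)-K_j(z)\big).
\]
It is zero unless $x$ lies in a cube of volume $(2k)^d$. As $R\ge2$, we have $h^{2R+1}\le h^{\beta+1}$. The divergence for the whole sample is thus at most $CaLk^dh^{\beta+1}\le Ca\log L$. For small $a$ this is below $(\log M)/10$.

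Theorem 2.5 of Tsybakov (2009) states that, if $M+1$ hypotheses are pairwise $2\Delta$ apart and their average divergence from the base hypothesis is at most $\alpha\log M$ with $\alpha<1/8$, then every estimator errs by at least $\Delta$, under some hypothesis, with probability at least $1-2\alpha-o(1)$ as $M\to\infty$. This proves Proposition \ref{p:lower}.

For Corollary \ref{c:threshold}, first take $R_x=R+1$. The exponent of $\log L/L$ in $h^{R+1}$ exceeds $1/2$ if and only if $d<R-2+3/(R+2)$. For integers $R\ge2$, this means $R>d+1$. Conversely, use the construction above with $R_x=R+2$. Then $k\asymp h$, and the $F_j$ have bounded derivatives up to order $R+1$ in all arguments, so they belong to the class in the corollary. The resulting lower bound is $c(\log L/L)^{(R+1)/(R+3+d)}$, which is not $o(L^{-1/2})$ when $R\le d+1$. \qed

\subsection*{Proof of Proposition \ref{p:gmm}}

Work on the event of Proposition \ref{p:upper}, and let $\eta=Ch^{R+1}$ be its bound. Terms of the first kind contribute $O(\eta)$ to $\hat S_L-S_L$.

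Consider a term of the second kind with $m_0\ne0$. Non-participants contribute no error. Neither do bidders with $V>\hi r$, because $V^*$ and $\hat V$ both exceed $q$. For the remaining bidders, the two indicators differ only if $|V-q(Z;\theta)|\le\eta$. This implies $|V-q(Z;\theta')|\le C\eta$, where $\theta'$ is the nearest point of an $\eta$-net of $\Theta$. The net has polynomially many points in $L$. Each of these events has probability at most $C\eta$, because $V$ has a bounded density given $Z$. Bernstein's inequality, applied for each bidder label, and a union bound give
\[
\sup_\Theta|\hat S_L-S_L|=O_P(\eta+\log L/L)=o_P(L^{-1/2}).
\]
Hence $\hat\theta$ also minimizes $(S_L'\Omega S_L)^{1/2}$ up to $o_P(L^{-1/2})$. Under A4(ii), every such approximate minimizer is consistent and has the stated limit, by Theorems 3.1 and 3.3 of Pakes and Pollard (1989). \qed

\subsection*{Proof of Proposition \ref{p:index}}

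Write $Y=J(T)-e$ and $\Psi(y|t)=P(e\le y|T=t)$. Apart from the design conditions in A5, we use only the following facts.
\begin{itemize}
\item[(F1)] $J$ is the restriction to the range of $T$ of a member of $\cJ$.
\item[(F2)] The law of $e\ge0$ given $Z$ depends only on $T$, and satisfies \eqref{a:edge}.
\item[(F3)] For some fixed $y_0>0$, $\Psi(\cdot|t)$ is $C$-Lipschitz on $(-\infty,y_0]$. On $[0,y_0]$ it equals $\gamma(t)y+O(y^2)$, uniformly in $t$, with $c\le\gamma\le C$.
\end{itemize}
For (F1), note that $J'=A-1\le-c$ by \eqref{a:basic} and $\hi t\le\hi u-1/C_0$. Extend $\log(-J')$ beyond each endpoint by its Taylor polynomial of degree $\beta-1$. Fact (F2) has been shown. For (F3), the density of $e$ at a small $y$ is the density of $\max_pU_p$ divided by $s'=\lambda(v-s)$, both evaluated at the type that bids $K(t)-y$. Near $\hi u$, both are Lipschitz and bounded away from zero and infinity.

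By A5(iii), $\mu(t)=\E[X|T=t]$ is Lipschitz on $\cT$, and $\Var(X|T=t)\ge C_0^{-2}\Var(X)$ there. This gives the claim about the eigenvalues of $\Gamma$. Put
\[
\epsilon=L^{-\beta/(\beta+1)}\le L^{-4/5},\qquad\kappa=L^{-3/10},\qquad\delta_0=\theta_0-\tilde\theta,
\]
so that $\tilde T=T+X'\delta_0$. Expectations of estimated functions are taken over a new observation.

\medskip\noindent{\bf Step 1: the pilot.}
Let $\Phi$ be the class of functions $z\mapsto j(r-x'\theta)$ with $j\in\cJ$ and $|\theta|\le C_0$. Let $\phi_0$ be the true element and $\tilde\phi$ the pilot. By the Kolmogorov--Tikhomirov bound for H\"older balls, $\Phi$ has an $\epsilon$-net in supremum norm with log cardinality at most $C\epsilon^{-1/\beta}\le Cn\epsilon$.

For $\phi$ in the net, put $\chi=\phi+\epsilon-\phi_0$. If $\phi$ is within $\epsilon$ of $\tilde\phi$, then $\tilde\phi-\phi_0\le\chi\le\tilde\phi-\phi_0+2\epsilon$. Since $\tilde\phi$ is optimal and $\phi_0$ is feasible, it follows that
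\begin{equation}\label{a:event}
e_\ell\ge\chi_-(Z_\ell)\ \text{ for all }\ell,\qquad\sum_\ell\chi(Z_\ell)\le2n\epsilon .
\end{equation}
By (F2), $P(e\ge y|Z)\le\exp(-2c_1y)$ for some $c_1>0$ and all $y\ge0$. So, for a fixed $\phi$, the probability of \eqref{a:event} is at most
\[
\exp(2c_1n\epsilon)\big(\E\exp(-c_1\chi-2c_1\chi_-)\big)^n=\exp(2c_1n\epsilon)\big(\E\exp(-c_1|\chi|)\big)^n\le\exp\big(2c_1n\epsilon-cn\E|\chi|\big),
\]
where we used that $\chi$ is bounded. A union bound shows that $\E|\tilde\phi-\phi_0|\le C\epsilon$ with probability tending to one.

Let $X^\dagger$ be a conditionally independent copy of $X$ given $T$. As $\tilde J'\le-1/C_1$ and $X$ is bounded,
\[
2\E|\tilde\phi-\phi_0|\ge\E\big|\tilde J(T+X'\delta_0)-\tilde J(T+X^{\dagger\prime}\delta_0)\big|\ge c\,\E|(X-X^\dagger)'\delta_0|\ge c'|\delta_0| .
\]
The last step uses the lower bound on $\Var(X|T)$ on $\cT$. Therefore
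\begin{equation}\label{a:pilot}
|\delta_0|\le C\epsilon,\qquad\int_\cT|\tilde J-J|\le C\epsilon .
\end{equation}
The function $q=\tilde J-J$ has a bounded third derivative. On an interval of length $l$ in $\cT$, comparison with its quadratic Taylor polynomial gives $\sup|q|+l\sup|q'|\le C(l^{-1}\int_\cT|q|+l^3)$. Taking $l=\epsilon^{1/4}$,
\begin{equation}\label{a:sup}
\sup_\cT|\tilde J-J|\le CL^{-3/5},\qquad\sup_\cT|\tilde J'-J'|\le CL^{-2/5}.
\end{equation}

\noindent{\bf Step 2: the second subsample.}
Condition on a first subsample for which \eqref{a:pilot} holds. Then $\tilde T$ has a density bounded below on $\cT_0$, and $Y=J(\tilde T)-e+O(\epsilon)$. With $h\asymp(\log L/L)^{1/(\beta+1)}$ we have $\epsilon\le Ch^\beta$. The proof of Proposition \ref{p:upper} then applies, and with probability tending to one,
\begin{equation}\label{a:Jhat}
\sup_{\cT_0}|\hat J^{(j)}-J^{(j)}|\le Ch^{\beta-j},\qquad j=0,1,2 .
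\end{equation}
This proves (i).

By A5(iii) and \eqref{a:pilot}, the mean of $X$ given that $\tilde T$ is in the bin of $t$ is $\mu(t)+O(L^{-1/3})$. With probability tending to one, every bin holds at least $cL^{2/3}$ observations. Hoeffding's inequality and a union bound then give $\sup_{\cT_0}|\tilde\mu-\mu|\le\kappa$ with probability tending to one. From now on we condition on the first two subsamples and assume all these bounds.

\medskip\noindent{\bf Step 3: the score.}
Only observations with $\tilde T\in\cT_0$ affect \eqref{e:band}, and these have $T\in\cT$. For them, write
\[
Y-\tilde J(\tilde T)+\tau-\tilde D'\delta_0=\alpha(Z)-e .
\]
Since $\tilde J(T)=\tilde J(\tilde T)-\tilde J'(\tilde T)X'\delta_0+O(\epsilon^2)$, we have
\[
\alpha(Z)=\bar\alpha(T)+O(\kappa\epsilon),\qquad\bar\alpha(T)=\tau+J(T)-\tilde J(T)-J'(T)\mu(T)'\delta_0 .
\]
By \eqref{a:pilot} and \eqref{a:sup},
\begin{equation}\label{a:alpha}
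\E\big[|\bar\alpha(T)-\tau|\,\one\{T\in\cT\}\big]\le C\epsilon=o(\tau),\qquad\sup_\cT|\bar\alpha|\le CL^{-1/2}.
\end{equation}
Let $D=-J'(T)(X-\mu(T))\one\{T\in\cT_0\}$. Then $|\tilde D-D|\le C\kappa$, except on the event that $T$ is within $C\epsilon$ of an endpoint of $\cT_0$. That event has probability $O(\epsilon)$.

Define $\Lambda_n=(n\tau)^{-1/2}\sum_\ell\tilde D_\ell\one\{e_\ell<\alpha(Z_\ell)\}$. Because $\E[D|T]=0$, we have $\E[D\,\Psi(\bar\alpha(T)|T)]=0$ exactly. By (F3) and \eqref{a:alpha},
\[
|\E\Lambda_n|=\sqrt{n/\tau}\,\big|\E[\tilde D\,\Psi(\alpha|T)]\big|\le C\sqrt{n/\tau}\,\big(\kappa\epsilon+\kappa\tau+\epsilon L^{-1/2}\big)\to0 .
\]
Here we used $\epsilon=o(\tau)$ and $\kappa\sqrt{n\tau}\le L^{-1/20}$. Moreover $|\Psi(\alpha|T)-\gamma(T)\tau|\le C(|\alpha-\tau|+\tau^2)$, so
\[
\Var(\Lambda_n)=\E[\gamma(T)DD']+o(1)=\Gamma+o(1).
\]
The summands of $\Lambda_n$ are bounded by $C(n\tau)^{-1/2}\to0$. Lindeberg's theorem gives $\Gamma^{-1/2}\Lambda_n\to_dN(0,\mathrm{Id})$.

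\medskip\noindent{\bf Step 4: the curvature.}
Put $\sigma_n=\sqrt{\tau/n}$, so that $\sigma_n=o(\tau)$. Let $\Delta_n(u)$ be $1/\tau$ times the criterion in \eqref{e:band} at $\delta_0+\sigma_nu$ minus its value at $\delta_0$. It is convex in $u$, and
\[
\Delta_n(u)=-u'\Lambda_n+\frac1\tau\sum_\ell G_\ell,\qquad
G_\ell=\int_0^{\sigma_n\tilde D_\ell'u}\big(\one\{e_\ell<\alpha(Z_\ell)\}-\one\{e_\ell<\alpha(Z_\ell)-y\}\big)\,dy .
\]
Fix $u$. We have $0\le G_\ell\le C\sigma_n$ and, by (F3), $\E[G_\ell|Z_\ell]\le C\sigma_n^2$. Where $\alpha>\tau/2$, the bounded Lipschitz density established for (F3) gives
\[
\E[G_\ell|Z_\ell]=\tfrac12\sigma_n^2\gamma(T_\ell)(\tilde D_\ell'u)^2(1+o(1))
\]
uniformly. By \eqref{a:alpha}, $P(\alpha\le\tau/2,\ \tilde T\in\cT_0)\to0$. So $\tau^{-1}\sum_\ell G_\ell$ has mean $u'\Gamma u/2+o(1)$ and variance $O(\sigma_n/\tau)=o(1)$. Hence, for each $u$,
\[
\Delta_n(u)=-u'\Lambda_n+\tfrac12u'\Gamma u+o_P(1).
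\]
We may pass to subsequences along which $\Gamma$ converges. For convex processes, such a pointwise expansion with $\Lambda_n=O_P(1)$ implies that the minimizer is $\Gamma^{-1}\Lambda_n+o_P(1)$ (Hjort and Pollard, 1993, Basic Corollary). The minimizer is $(\hat\theta-\theta_0)/\sigma_n$, which gives the limit distribution.

Finally, the indicator in $\hat\Gamma$ is $\one\{e<\alpha+\tilde D'\delta_0\}$, and $\tilde D'\delta_0=O(\epsilon)$. As in Step 3, $\hat\Gamma$ has mean $\Gamma+o(1)$, and its entries have variance $O(1/(n\tau))$. \qed

\subsection*{Proof of Proposition \ref{p:indexlower}}

Change units so that $\cT=[1/3,2/3]$. Let $r$ be uniform on $[1/4,3/4]$ and independent of $X$, which is uniform on $[0,1]^d$. The claim about $F$ and $f$ follows by setting $\theta_0=0$ and repeating the proof of Proposition \ref{p:lower} without covariates, with the points $v_j$ in $\cT_0$.

For the coefficients, a change in $\theta_0$ moves the frontier everywhere, so we hide it behind a random link function. For a small constant $a\in(0,1)$, put
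\[
h=L^{-1/(\beta+1)},\qquad\delta=a^2h^{\beta+1/2}=a^2L^{-(2R+5)/(2R+6)} .
\]
Let $w_j(t)=w(t/h-j)$ for the integers $j$ with $jh\in[1/8,7/8]$, so that $\sum_jw_j=1$ on $[1/4,3/4]$. Draw independent coefficients $a_j$ from the density
\[
\varpi(y)=(ah^\beta)^{-1}\cos^2\big(\pi y/(2ah^\beta)\big),\qquad|y|\le ah^\beta .
\]
Let the $U_p$ be independent on $[0,1]$ with frontier $K_*=K_0+\sum_ja_jw_j$. We compare $\theta_0=0$ with $\theta_0=(\delta,0,\dots,0)$. All these models satisfy A5 when $C_0$ is large. We show that the two resulting mixtures are within $Ca+o(1)$ in total variation. For small $a$, every estimator then errs by at least $\delta/2$ with probability at least $1/4$ under some model, which is the claim.

Let $H$ be the $L^2$ distance between square roots of densities. We use that $H$ bounds total variation, that $H^2\le\chi^2$, that $H^2$ is subadditive over products, and that mixing through a common kernel does not increase $H$.

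\medskip\noindent{\bf Step 1: reduction to a frontier model.}
Under the second hypothesis, given $X=x$, values have $A(v)=K_*'(v-\delta x_1)$. Under both hypotheses, Lemma \ref{l:comp} applies with $\eta=Cah^{R+1}$. Replace the law of each action by $Q_{r,\varphi}$, where $\varphi$ is the true frontier at $Z$. This changes the law of the sample by
\[
H^2\le CLa^2h^{2R+1}=Ca^2h^{R-2}\le Ca^2 .
\]
The frontier is $K_*(r)$ under the first hypothesis. Under the second it is
\[
\delta x_1+K_*(r-\delta x_1)=K_*(r)+\delta\zeta(z)+O(\delta h^{R+1}),\qquad\zeta(z)=x_1(1-A_0(r))\in[0,1].
\]
The map $\varphi\mapsto Q_{r,\varphi}$ is Lipschitz in total variation, and $L\delta h^{R+1}\to0$. So we may drop the remainder.

\medskip\noindent{\bf Step 2: shifting the frontier in two stages.}
Consider the mixtures in which actions have law $Q_{r,\varphi}$ with
\[
\varphi(z)=K_0(r)+\sum_jw_j(r)\big(a_j+\delta_j\zeta(z)\big).
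\]
The two hypotheses correspond to all $\delta_j=0$ and all $\delta_j=\delta$. We pass from one to the other by first switching the even $j$ and then the odd $j$. The two stages are alike, so consider the first.

Condition on all $Z_\ell$ and on the odd coefficients. The sets $\{w_j>0\}$ for even $j$ are disjoint. The corresponding blocks of actions are therefore independent, and actions outside these blocks are unaffected by the switch. Fix a block, with $n_j$ actions. Let $p_y$ and $p_y^\delta$ be its densities with respect to $\bigotimes\nu_r$ when $a_j=y$, before and after the switch. The switched frontier lies between the unswitched frontiers for $a_j=y$ and $a_j=y+\delta$. Since $\log\xi_0$ is Lipschitz,
\[
\exp(-Cn_j\delta)\,p_y\le p_y^\delta\le\exp(Cn_j\delta)\,p_{y+\delta}.
\]
Let $\bar p$, $\bar p^\delta$ and $\bar p^+$ be the integrals of $p_y$, $p_y^\delta$ and $p_{y+\delta}$ against $\varpi(y)\,dy$. If $n_j\delta\le1$, the last display gives
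\[
\big|\sqrt{\bar p^\delta}-\sqrt{\bar p}\,\big|\le Cn_j\delta\big(\sqrt{\bar p}+\sqrt{\bar p^+}\big)+\big|\sqrt{\bar p^+}-\sqrt{\bar p}\,\big| .
\]
Now $\bar p^+$ is the mixture of $p_y$ under the shifted prior $\varpi(\cdot-\delta)$. Hence
\[
H(\bar p^+,\bar p)\le H(\varpi(\cdot-\delta),\varpi)\le\delta\,\|(\sqrt\varpi)'\|_2\le C\delta/(ah^\beta).
\]
It follows that $H^2(\bar p^\delta,\bar p)\le C\delta^2(n_j^2+a^{-2}h^{-2\beta})$. This bound is trivial if $n_j\delta>1$.

There are $O(1/h)$ blocks, and $\E n_j^2\le C(Lh)^2=Ch^{-2\beta}$. Summing over blocks and averaging over the conditioning variables, the squared distance for one stage is at most $C\delta^2a^{-2}h^{-2\beta-1}=Ca^2$. Together with Step 1, this proves the claim. \qed

\subsection*{Proof of Proposition \ref{p:fixed}}

The pair $(T^\circ,Y)$, with frontier $J^\circ$, satisfies (F1)--(F3) and the design conditions, after enlarging the constants. Steps 1 and 2 of the proof of Proposition \ref{p:index} therefore give $|\tilde\vartheta-\vartheta_0|\le C\epsilon$, and \eqref{a:Jhat} for $\hat J^\circ$. By independence of values,
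\[
-(J^\circ)'(T^\circ)=\theta_{01}\big(1-F(T)^{I-1}\big)=\theta_{01}\E[N|Z],\qquad\E[N|Z]\ge c .
\]
Given the first two subsamples, $\hat\theta_1$ is a ratio of averages of bounded independent variables. The ratio of their means is $\theta_{01}+O(h^{R+1})$, and the mean of the denominator is bounded below. Since $h^{R+1}=o(L^{-1/2})$ for $R\ge2$, we get $\hat\theta_1-\theta_{01}=O_P(L^{-1/2})$.

On the given compact set, $t/\hat\theta_1\in\cT_0$ with probability tending to one. The third derivative of $J^\circ$ is bounded, so for $j=1,2$,
\[
\big|(\hat J^\circ)^{(j)}(t/\hat\theta_1)-(J^\circ)^{(j)}(t/\theta_{01})\big|\le C\big(h^R+|\hat\theta_1-\theta_{01}|\big).
\]
The density $f(t)$ is a smooth function of $\theta_{01}$ and these two derivatives, because $A\ge c$. The result follows. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Aryal, G., M. F. Gabrielli and Q. Vuong (2014): ``Semiparametric Estimation of First-Price Auction Models,'' arXiv:1407.7140.
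\item Chernozhukov, V. and H. Hong (2004): ``Likelihood Estimation and Inference in a Class of Nonregular Econometric Models,'' \emph{Econometrica}, 72.
\item Donald, S. and H. Paarsch (2002): ``Superconsistent Estimation and Inference in Structural Econometric Models Using Extreme Order Statistics,'' \emph{Journal of Econometrics}, 109.
\item Enache, A. and J.-P. Florens (2020): ``Identification and Estimation in a Third-Price Auction Model,'' \emph{Econometric Theory}, 36.
\item Gayraud, G. (1997): ``Estimation of Functionals of Density Support,'' \emph{Mathematical Methods of Statistics}, 6.
\item Guerre, E. and Y. Luo (2026): ``Nonparametric Identification of First-Price Auction with Unobserved Competition: A Density Discontinuity Framework,'' arXiv:1908.05476.
\item Guerre, E., I. Perrigne and Q. Vuong (2000): ``Optimal Nonparametric Estimation of First-Price Auctions,'' \emph{Econometrica}, 68.
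\item Haile, P., H. Hong and M. Shum (2003): ``Nonparametric Tests for Common Values in First-Price Sealed-Bid Auctions,'' NBER Working Paper 10105.
\item Hall, P., B. Park and S. Stern (1998): ``On Polynomial Estimators of Frontiers and Boundaries,'' \emph{Journal of Multivariate Analysis}, 66.
\item Hirano, K. and J. Porter (2003): ``Asymptotic Efficiency in Parametric Structural Models with Parameter-Dependent Support,'' \emph{Econometrica}, 71.
\item Hjort, N. L. and D. Pollard (1993): ``Asymptotics for Minimisers of Convex Processes,'' arXiv:1107.3806.
\item Jirak, M., A. Meister and M. Rei\ss{} (2014): ``Adaptive Function Estimation in Nonparametric Regression with One-Sided Errors,'' \emph{Annals of Statistics}, 42.
\item Korostelev, A. and A. Tsybakov (1993): \emph{Minimax Theory of Image Reconstruction}, Springer.
\item Mammen, E. and A. Tsybakov (1995): ``Asymptotical Minimax Recovery of Sets with Smooth Boundaries,'' \emph{Annals of Statistics}, 23.
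\item Milgrom, P. and R. Weber (1982): ``A Theory of Auctions and Competitive Bidding,'' \emph{Econometrica}, 50.
\item Pakes, A. and D. Pollard (1989): ``Simulation and the Asymptotics of Optimization Estimators,'' \emph{Econometrica}, 57.
\item Powell, J. (1986): ``Censored Regression Quantiles,'' \emph{Journal of Econometrics}, 32.
\item Rei\ss{}, M. and L. Selk (2017): ``Efficient Estimation of Functionals in Nonparametric Boundary Models,'' \emph{Bernoulli}, 23.
\item Rezende, L. (2008): ``Econometrics of Auctions by Least Squares,'' \emph{Journal of Applied Econometrics}, 23.
\item Robinson, P. (1988): ``Root-$N$-Consistent Semiparametric Regression,'' \emph{Econometrica}, 56.
\item Tsybakov, A. (2009): \emph{Introduction to Nonparametric Estimation}, Springer.
\end{list}

\end{document}
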